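\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdel}{\boldsymbol{\delta}}
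\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf\Large A Reflection Proof of the Supermodular Ordering of
Multivariate Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract}\quad
Let $\bX$ and $\bY$ be elliptical random vectors with a common nonconstant
characteristic generator. It is known that $\bX$ precedes $\bY$ in the
supermodular order exactly when their marginals agree and the dispersion
matrix of $\bX$ is entrywise at most that of $\bY$. We give a short proof
based on one observation: raising the correlations of a single coordinate
amounts to taking absolute values in one column of a factor of the
correlation matrix. The comparison then follows from the inequality that
defines supermodularity. No density, moment or nonsingularity is assumed.
We also give a short derivation of Yin's identity for
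$E[f(\bY)]-E[f(\bX)]$, under his moment, nonsingularity and regularity
conditions.

\section{Introduction}

The supermodular order compares the strength of dependence in two random
vectors with the same marginals. It yields inequalities for orthant
probabilities, maxima and convex functions of sums; see M\"uller and Stoyan
(2002) for the general theory.

For normal vectors, Slepian (1962) showed that orthant probabilities
increase with the correlations, and Das Gupta et al.\ (1972) extended this
to elliptical vectors. The supermodular comparison goes back to Block and
Sampson (1988) for elliptical distributions with densities, and M\"uller
and Scarsini (2000) characterized the order for normal vectors. The
characterization for general elliptical vectors is the main goal of Yin
(2019), where it is Theorem 3.4. It was also obtained by Ansari and
R\"uschendorf (2021).

Two methods have been used. Block and Sampson, and Ansari and
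R\"uschendorf, condition on all but two coordinates. This requires the form
of the conditional elliptical distributions, the bivariate Slepian
inequality for them, and the theorem that the concordance and supermodular
orders coincide in dimension two. Yin derives an identity for
$E[f(\bY)]-E[f(\bX)]$ by Fourier inversion and hypergeometric series,
assuming densities and second moments, and applies it to smooth
supermodular functions.

The proof given here needs none of these results. It pairs each point of the
sphere with its mirror image in a suitable hyperplane and applies the
definition of supermodularity to the pair. Such pairing is the two-point
rearrangement, or polarization, of Baernstein and Taylor (1976). Brock
(2000) showed that it increases integrals of supermodular functions; see
also Burchard and Hajaiej (2006, Lemma 6.2), and Bezdek and Nasz\'odi (2018)
for related one-sided reflections of point configurations. What we add is
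the observation that \emph{every} increase of a correlation matrix within
one row and column is a single polarization. We join these steps by the
familiar device of moving through positive definite matrices in small
increments, which the conditioning method also uses.

Section 2 fixes the definitions and proves the reflection lemma. Section 3
proves the characterization and, independently of it, Yin's identity.
Section 4 records two applications. The Appendix deals with discontinuous
test functions, which are usually handled by quoting an approximation
theorem.

\section{Preliminaries}

Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the
Euclidean or operator norm. Inequalities between vectors or matrices, the
maximum $\vee$, the minimum $\wedge$ and the absolute value $|\bc|$ are
taken entrywise. A correlation matrix is a positive semidefinite matrix with
unit diagonal. We write $s^{\pm}=\max(\pm s,0)$ and $Q=[-1,1]^n$.

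\subsection{The supermodular order}

A function $f:\R^n\to\R$ is supermodular if
\begin{equation}\label{sm}
f(\bx)+f(\by)\le f(\bx\vee\by)+f(\bx\wedge\by),\qquad \bx,\by\in\R^n .
\end{equation}
We write $\bX\le_{sm}\bY$ if $E[f(\bX)]\le E[f(\bY)]$ for every Borel
supermodular $f$ such that both expectations are well defined in
$[-\infty,\infty]$.

\subsection{Background on elliptical distributions}

We write $\bX\sim E_n(\bmu,\bS,\phi)$ if $\bX$ has characteristic function
$e^{i\bt'\bmu}\phi(\bt'\bS\bt)$, where $\bS=(\sigma_{ij})$ is positive
semidefinite and $\phi(\bt'\bt)$ is a characteristic function on $\R^n$.
Equivalently (Cambanis et al.\ (1981)),
\begin{equation}\label{rep}
\bX\stackrel{d}{=}\bmu+R\bA\bU ,
\end{equation}
where $\bA$ is any square matrix with $\bA\bA'=\bS$, the vector $\bU$ is
uniform on the unit sphere of $\R^n$, and $R\ge0$ is independent of $\bU$,
with a law determined by $\phi$ and $n$. We always assume $\phi\not\equiv1$,
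that is, $P(R>0)>0$. Otherwise $\bX$ is constant and its law says nothing
about $\bS$.

Suppose that $\bX\sim E_n(\bmu^x,\bS^x,\phi)$ and
$\bY\sim E_n(\bmu^y,\bS^y,\phi)$ have the same marginals. Since
$X_i\stackrel{d}{=}\mu_i^x+\sqrt{\sigma_{ii}^x}\,RU_1$ and $RU_1$ is
symmetric and nonconstant, this means that $\bmu^x=\bmu^y$ and
$\sigma^x_{ii}=\sigma^y_{ii}$ for all $i$. If $\sigma^x_{ii}=0$, then row
$i$ of both matrices vanishes and the constant $i$th coordinate can be
deleted. If fewer than two coordinates remain, there is nothing to compare.
Increasing affine changes of the coordinates preserve \eqref{sm}. So when
the marginals agree we may assume that
\begin{equation}\label{norm}
n\ge2,\qquad \bmu^x=\bmu^y=\mathbf{0},\qquad
\bS^x\text{ and }\bS^y\text{ are correlation matrices.}
\end{equation}

\subsection{A reflection lemma}

Let $f$ be a Borel supermodular function that is bounded on $Q$. For a
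correlation matrix $\bS=\bA\bA'$ we have $\bA\bU\in Q$, and we put
$$F(\bS)=E[f(\bA\bU)].$$
By rotation invariance, this does not depend on the square factor $\bA$.

\begin{lemma}\label{refl}
If two correlation matrices $\bS\le\widetilde{\bS}$ agree outside row and
column $k$, then $F(\bS)\le F(\widetilde{\bS})$.
\end{lemma}

\begin{proof}
Write $\bS=\bA\bA'$ and $\widetilde{\bS}=\bB\bB'$, where $\bA$ and $\bB$
have rows $\ba_i'$ and $\bb_i'$. The families $(\ba_i)_{i\ne k}$ and
$(\bb_i)_{i\ne k}$ have the same inner products. After applying an
orthogonal map to all the $\bb_i$, we may therefore assume that
$\bb_i=\ba_i$ for $i\ne k$. If also $\bb_k=\ba_k$, we are done. Otherwise
choose orthonormal coordinates whose last axis points along $\bb_k-\ba_k$.

Now $\bA$ and $\bB$ differ only in the entry $(k,n)$. Since
$\|\ba_k\|=\|\bb_k\|$, we have $b_{kn}=-a_{kn}>0$. For $i\ne k$ we have
$a_{in}\ge0$, because
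$2b_{kn}a_{in}=\ba_i'(\bb_k-\ba_k)=\widetilde\sigma_{ik}-\sigma_{ik}\ge0$.
Thus, with $\bc$ the last column of $\bA$,
$$\bA=(\bM,\ \bc),\qquad \bB=(\bM,\ |\bc|).$$
Put $\bW=\bM(U_1,\dots,U_{n-1})'$. The maximum and the minimum of the two
vectors $\bW\pm U_n\bc$ are the two vectors $\bW\pm U_n|\bc|$, in some
order. By \eqref{sm},
$$f(\bW+U_n\bc)+f(\bW-U_n\bc)\le f(\bW+U_n|\bc|)+f(\bW-U_n|\bc|).$$
Since $(\bW,-U_n)\stackrel{d}{=}(\bW,U_n)$, taking expectations gives
$2F(\bS)\le2F(\widetilde{\bS})$.
\end{proof}

\section{Main results}

We first prove Theorem 3.4 of Yin (2019).

\begin{theorem}\label{main}
Let $\bX\sim E_n(\bmu^x,\bS^x,\phi)$ and $\bY\sim E_n(\bmu^y,\bS^y,\phi)$,
with $\phi\not\equiv1$. These two conditions are equivalent:

(1) $\bX\le_{sm}\bY$;

(2) $X_i\stackrel{d}{=}Y_i$ for every $i$, and
$\sigma^x_{ij}\le\sigma^y_{ij}$ whenever $i<j$.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). The functions $\pm1_{\{x_i\le t\}}$ are supermodular,
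so the marginals agree and we may assume \eqref{norm}. Two hemispheres whose
poles make an angle $\theta$ meet in a fraction $(\pi-\theta)/(2\pi)$ of the
sphere. Hence \eqref{rep} gives Sheppard's formula
$$P(X_i>0,\,X_j>0)=P(R>0)\,\frac{\pi-\arccos\sigma^x_{ij}}{2\pi},$$
and likewise for $\bY$. As $1_{\{x_i>0,\,x_j>0\}}$ is supermodular,
$\sigma^x_{ij}\le\sigma^y_{ij}$.

(2)$\Rightarrow$(1). Assume \eqref{norm}. If $f$ is supermodular, then so is
$\bx\mapsto f(r\bx)$ for each $r\ge0$. By conditioning on $R$ we may
therefore take $R=1$. Let $f$ be continuous and supermodular. We have to
show that $F(\bS^x)\le F(\bS^y)$.

Suppose first that both matrices are positive definite. Write
$\bS^y-\bS^x=\bD_2+\dots+\bD_n$, where $\bD_k$ keeps the entries $(i,j)$
with $\max(i,j)=k$ and is zero elsewhere. Starting from $\bS^x$, add
$\bD_2/m,\dots,\bD_n/m$ in turn, and carry out this round $m$ times to
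reach $\bS^y$. Every matrix on the way is within $\sum_k\|\bD_k\|/m$ of the
segment from $\bS^x$ to $\bS^y$, which is a compact set of positive definite
matrices. For large $m$ all of them are therefore correlation matrices, and
by Lemma \ref{refl} no step decreases $F$.

In general, apply this to $(1-\varepsilon)\bS^x+\varepsilon\bI_n$ and
$(1-\varepsilon)\bS^y+\varepsilon\bI_n$, and let $\varepsilon\downarrow0$.
The inequality passes to the limit by bounded convergence, because
$F(\bS)=E[f(\bS^{1/2}\bU)]$ and the square root is continuous. The passage
from continuous to Borel $f$ is in the Appendix.
\end{proof}

\begin{remark}
It is customary to check the supermodular order on continuous, or even
smooth, functions only, by appeal to M\"uller and Scarsini (2000) or Denuit
and M\"uller (2002). Yin's proof does so, and under that convention the
Appendix can be skipped. We include it because for general random vectors
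this reduction needs an integrability restriction on $f$, as C\^ot\'e and
Wang (2025, Example 1) show. The Appendix proves that Theorem \ref{main}
needs no such restriction.
\end{remark}

Yin's other comparisons rest on the identity in his Lemma 2.5, whose normal
case is in Houdr\'e et al.\ (1998) and M\"uller (2001). We did not need the
identity above, but it too has a short proof on the sphere. We differentiate
the random vector instead of its density. The integration by parts that
follows is a form of Stein's lemma for elliptical vectors; compare Joag-Dev
et al.\ (1983) and Landsman and Ne\v{s}lehov\'a (2008).

Put $\bdel=\bmu^y-\bmu^x$, $\bD=\bS^y-\bS^x$,
$\bmu_\lambda=\bmu^x+\lambda\bdel$ and $\bS_\lambda=\bS^x+\lambda\bD$, and
let $\bH_f$ be the Hessian of $f$. When $E(R^2)<\infty$, let $R_1$ have law
$r^2P(R\in dr)/E(R^2)$, and let $\bV$ be independent of $R_1$ and uniform in
the unit \emph{ball} of $\R^n$. The characteristic function of $\bV$ is
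${}_0F_1(\frac n2+1;-\|\bt\|^2/4)$, so the generator of $R_1\bV$ is
$$\phi_1(u)=\frac1{E(R^2)}\int_0^\infty
{}_0F_1\Big(\frac n2+1;-\frac{r^2u}4\Big)r^2P(R\in dr),$$
which is Yin's $\psi_1$. This formula serves only to match his notation.

\begin{theorem}\label{ident}
Let $\bX\sim E_n(\bmu^x,\bS^x,\phi)$ and $\bY\sim E_n(\bmu^y,\bS^y,\phi)$,
with $\bS^x,\bS^y$ positive definite and $0<E(R^2)<\infty$. For
$0\le\lambda\le1$ let $\bX_\lambda\sim E_n(\bmu_\lambda,\bS_\lambda,\phi)$
and $\bX^*_\lambda\sim E_n(\bmu_\lambda,\bS_\lambda,\phi_1)$. If
$f\in C^2(\R^n)$ and $\nabla f(\bx)=O(\|\bx\|)$ at infinity, then
$$E[f(\bY)]-E[f(\bX)]=\int_0^1E[\bdel'\nabla f(\bX_\lambda)]\,d\lambda
+\frac{E(R^2)}{2n}\int_0^1E[\tr\{\bD\bH_f(\bX^*_\lambda)\}]\,d\lambda,$$
provided, as Yin also assumes, that the last expectation exists for almost
every $\lambda$.
\end{theorem}

\begin{proof}
The symmetric matrix $\bA=\bS_\lambda^{1/2}$ is smooth in $\lambda$, and its
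derivative satisfies $\bA\dot\bA+\dot\bA\bA=\bD$. Take
$\bX_\lambda=\bmu_\lambda+R\bA\bU$ and
$\bX^*_\lambda=\bmu_\lambda+R_1\bA\bV$. The derivative of $f(\bX_\lambda)$
in $\lambda$ is bounded by a constant times $1+R^2$, so
$$E[f(\bY)]-E[f(\bX)]=\int_0^1\Big(E[\bdel'\nabla f(\bX_\lambda)]
+E[R\,\bU'\dot\bA\nabla f(\bX_\lambda)]\Big)d\lambda .$$
The divergence theorem on the unit ball reads
$E[\bU'G(\bU)]=\frac1nE[\dv G(\bV)]$. For
$G(\bu)=r\dot\bA\nabla f(\bmu_\lambda+r\bA\bu)$ we have
$\dv G=r^2\tr\{\dot\bA\bH_f\bA\}=\frac{r^2}2\tr\{\bD\bH_f\}$. Hence
$$E[r\,\bU'\dot\bA\nabla f(\bmu_\lambda+r\bA\bU)]
=\frac{r^2}{2n}E[\tr\{\bD\bH_f(\bmu_\lambda+r\bA\bV)\}].$$
Integrating in $r$ against the law of $R$ completes the proof.
\end{proof}

\section{Applications}

\subsection{Slepian's inequality}

The inequality of Slepian (1962) and Das Gupta et al.\ (1972) was not used
above, even in dimension two, so we obtain a proof of it as well.

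\begin{corollary}
If $\bX$ and $\bY$ are as in Theorem \ref{main} and satisfy (2), then
$P(\bX\le\bt)\le P(\bY\le\bt)$ and $P(\bX>\bt)\le P(\bY>\bt)$ for every
$\bt\in\R^n$.
\end{corollary}

\begin{proof}
The indicators of both orthants are supermodular.
\end{proof}

\subsection{A comparison criterion}

Yin obtains sufficient conditions for the convex, directionally convex and
related orders from the signs of the two integrands in his identity. The
next statement is his Corollary 2.1, without its moment and growth
conditions.

\begin{corollary}
Let $\bX\sim E_n(\bmu^x,\bS^x,\phi)$ and $\bY\sim E_n(\bmu^y,\bS^y,\phi)$.
Let $f\in C^2(\R^n)$ satisfy $\bdel'\nabla f\ge0$ and
$\tr\{\bD\bH_f\}\ge0$ everywhere. Then $E[f(\bX)]\le E[f(\bY)]$ whenever
both sides are well defined.
\end{corollary}

\begin{proof}
When $R$ is a constant $r>0$, all the vectors in Theorem \ref{ident} stay in
a compact set, so its growth and existence conditions play no role. Apply it
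to $\bS^x+\varepsilon\bI_n$ and $\bS^y+\varepsilon\bI_n$, and let
$\varepsilon\downarrow0$. The case $r=0$ follows by continuity. Now
integrate against the law of $R$.
\end{proof}

\section*{Appendix. Discontinuous test functions}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We extend the implication (2)$\Rightarrow$(1) of Theorem \ref{main} to an
arbitrary Borel supermodular $f$, under \eqref{norm}. We may assume that
$E[f(\bX)^-]$ and $E[f(\bY)^+]$ are finite, since otherwise the inequality
is trivial. They are then finite given $R=r$ for almost every $r$, so we may
again take $R=1$. All $X_i$ and $Y_i$ now have the law $\nu$ of $U_1$, which
has no atoms.

Let $g_i(t)=f(-1,\dots,t,\dots,-1)$, with $t$ in place $i$, and write
$$f(\bx)=h(\bx)+\sum_ig_i(x_i).$$
By \eqref{sm}, an increment of a supermodular function in one coordinate
increases with the other coordinates. So the supermodular function $h$ is
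increasing on $Q$, and hence bounded there. For the same reason, as in
Burchard and Hajaiej (2006, Lemma 5.2),
$$|h(\bx)-h(\by)|\le\sum_i|h_i(x_i)-h_i(y_i)|,\qquad \bx,\by\in Q,$$
where $h_i(t)=h(1,\dots,t,\dots,1)$. Each $h_i$ is monotone, so it has at
most countably many discontinuities. Thus $h|_Q$ is almost surely continuous
at $\bX$ and at $\bY$, and the proof in Section 3 gives
$E[h(\bX)]\le E[h(\bY)]$ without change.

It remains to show that $E[S]\le E[T]$, where $S=\sum_ig_i(X_i)$ and
$T=\sum_ig_i(Y_i)$, knowing that $E[S^-]$ and $E[T^+]$ are finite. If the
$g_i$ are $\nu$-integrable, the two expectations are equal. This settles
every locally bounded $f$. What follows only rules out an effect of
cancellation between nonintegrable $g_i$.

\medskip\noindent{\bf The case $n=2$.} This is due to Simons (1977). Let
$S_m$ and $T_m$ be the sums obtained by truncating $g_1$ and $g_2$ at
$\pm m$. Then $S_m$ lies between $0$ and $S$, $T_m$ lies between $0$ and
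$T$, and $E[S_m]=E[T_m]$. Fatou's lemma gives $E[S]\le E[T]$.

\medskip\noindent{\bf The case $n\ge3$.} Since $\bU\stackrel{d}{=}-\bU$, we
may replace each $g_i$ by its even part. Merging the terms with
$X_i=\pm X_j$, and likewise for $\bY$, we get
$$S=\sum_{i\in I}p_i(X_i),\qquad T=\sum_{j\in J}q_j(Y_j),\qquad
\sum_{i\in I}p_i=\sum_{j\in J}q_j ,$$
where $|\sigma^x_{ij}|<1$ for distinct $i,j\in I$ and $|\sigma^y_{ij}|<1$
for distinct $i,j\in J$. It suffices to show that all $p_i$ and $q_j$ are
$\nu$-integrable. We use the relations
\begin{gather}
\sum_Ip_i^++\sum_Jq_j^-=\sum_Ip_i^-+\sum_Jq_j^+,\label{a1}\\
p_i^-(X_i)\le S^-+\sum_{j\in I\setminus\{i\}}|p_j(X_j)|.\label{a2}
\end{gather}
Small spherical caps with distinct centers are disjoint. Hence there is a
compact interval $K\subset(-1,1)$ such that at most one $X_i$, $i\in I$, and
at most one $Y_j$, $j\in J$, can lie outside $K$.

Fix $i\in I$. Given $X_i=t\in K$, each $X_j$ with $j\in I\setminus\{i\}$ is
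distributed as
$$\sigma^x_{ij}t+\sqrt{\big(1-(\sigma^x_{ij})^2\big)(1-t^2)}\;\xi,$$
where $\xi$ is a coordinate of a uniform point on the unit sphere of
$\R^{n-1}$. As $n\ge3$, the variable $\xi$ has a density, so these laws are
continuous in $t$ in total variation. By compactness there is a constant $C$
such that, for every $t\in K$, the sum in \eqref{a2} is at most $C$ with
conditional probability at least $1/2$. Therefore
$$p_i^-(t)\le C+2E[S^-\mid X_i=t],\qquad t\in K,$$
and $p_i^-$ is $\nu$-integrable on $K$. The same argument applies to
$q_j^+$. By \eqref{a1}, all $p_i$ and $q_j$ are $\nu$-integrable on $K$.

On the event $\{X_i\notin K\}$ all the other $X_j$, $j\in I$, lie in $K$, so
the right side of \eqref{a2} is integrable on this event. Hence $p_i^-$, and
similarly $q_j^+$, is $\nu$-integrable on all of $[-1,1]$. By \eqref{a1}
again, so are all $p_i$ and $q_j$, and $E[S]=E[T]$. \hfill$\Box$

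\end{document}
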